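\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\A}{\mathcal{A}}
\newcommand{\Op}{\mathcal{O}}
\newcommand{\Perf}{\mathcal{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gap}{{\sqcup}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Inf}{Inf}
\numberwithin{equation}{section}

\begin{document}
\title[A Sharp Transition in the Fluctuation of Optimal Alignments]{A Sharp Transition in the Fluctuation of Optimal Alignments with Absorbing Scoring Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{Primary 60K35; Secondary 60C05, 60F05, 65C05}
\keywords{Sequence alignment, order of the variance, dependent percolation, sharp thresholds.}

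\begin{abstract}
The optimal alignment score of two independent random strings of length $n$ is generally expected to have variance of order $n$. Amsalu, Hauser and Matzinger gave a sufficient condition for this, allowing gap scores that depend on the letter. We show that in this generality the order of the variance can undergo a sharp phase transition in the letter frequencies. We consider the symmetric scoring functions that we call absorbing. Roughly, some letters can be aligned with a gap without loss of score, and every other letter can be aligned with one of these without loss. For each such function and i.i.d.\ letters, the simplex of letter distributions splits into two nonempty open sets and a set of measure zero. On the first open set the variance converges to a finite positive constant, and the centered score converges in law without rescaling. On the second the variance is of order $n$ on average over $n$. If some letter change reduces the loss of every column by a fixed proportion, then on the second set the order is $\Theta(n)$, and this set is exactly where the condition of Amsalu, Hauser and Matzinger holds. Examples include alignments with a wildcard and common subsequences of partly masked DNA.
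\end{abstract}

\maketitle

\section{Introduction}

Let $\A$ be a finite alphabet and let $\A^*=\A\cup\{\gap\}$, where $\gap$ stands for a gap. An {\em alignment} of two strings is obtained by inserting gaps into them and writing one above the other, so that no column contains two gaps. A {\em scoring function} is a symmetric map $S:\A^*\times\A^*\to\R$, and the score of an alignment is the sum of $S$ over its columns. Let the letters $X_i,Y_j$ be i.i.d.\ with distribution $p=(p_c)_{c\in\A}$. We write $L_n(S)$ for the largest score of an alignment of $X_1\ldots X_n$ with $Y_1\ldots Y_n$, and $\lambda(S)=\lim E[L_n(S)]/n$.

The fluctuation problem asks for the order of $\Var[L_n(S)]$. Steele's argument \cite{Steele} gives the upper bound $O(n)$. For the longest common subsequence, Chv\'atal and Sankoff \cite{CS} conjectured a smaller order, whereas Waterman \cite{Waterman} proposed
\begin{equation}\label{linear}
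\Var[L_n(S)]=\Theta(n).
\end{equation}
This order was proved in several models by showing that a random change in the strings has a biased effect on the score \cite{LM,HM,LMT,GHL}. Amsalu, Hauser and Matzinger \cite{AHM} encoded the effect of a letter change in a second scoring function $T$. They showed that \eqref{linear} follows if, for some $\epsilon>0$,
\begin{equation}\label{criterion}
\lambda(S)-\lambda(S-\epsilon T)>0,
\end{equation}
a condition that can be tested by simulation. This leaves open whether a failure of \eqref{criterion} can signal a real change in the order of fluctuation. We show that it can, and we determine the new order.

It is convenient to measure scores from the best conceivable value. Put
$$M=\max\Big\{\max_{c,d\in\A}S(c,d),\;2\max_{c\in\A}S(c,\gap)\Big\},$$
and define the {\em cost} of a column by
$$\kappa(c,d)=M-S(c,d),\qquad \kappa(c,\gap)=\kappa(\gap,c)=M/2-S(c,\gap)\qquad(c,d\in\A).$$
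Costs are nonnegative, and $L_n(S)=Mn-D_n$, where $D_n$ is the least total cost of an alignment. Call a letter $c$ {\em optional} if $\kappa(c,\gap)=0$, and {\em mandatory} otherwise. We call $S$ {\em absorbing} if
\begin{enumerate}
\item[(A1)] for every mandatory letter $c$ there is an optional letter $d$ with $\kappa(c,d)=0$;
\item[(A2)] there are mandatory letters $c,d$, possibly equal, with $\kappa(c,d)>0$.
\end{enumerate}
The second condition only removes degenerate cases.

{\footnotesize For an example, write DNA with capital letters and with masked, lower case letters. Let $D_n$ be the least number of capitals that have to be left out of a common subsequence, where case is ignored in matching. The lower case letters are optional, and each capital is absorbed by its lower case version. The strings $x=\mathtt{AcGtg}$ and $y=\mathtt{aCtgT}$ have an alignment of cost zero:
$$
\begin{array}{c|c|c|c|c|c|c}
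x&\mathtt A&\mathtt c&\gap&\mathtt G&\mathtt t&\mathtt g\\\hline
y&\mathtt a&\mathtt C&\mathtt t&\mathtt g&\mathtt T&\gap
\end{array}
$$
For a second example, take any scoring function satisfying (A2), such as minus the edit distance on two or more letters. Add a {\em wildcard}, that is, a letter all of whose columns have cost zero. The result is absorbing.\par}

For absorbing $S$ we prove that the order of fluctuation is governed by whether $\lambda(S)=M$. In the interior of the set of distributions where equality holds, the variance tends to a finite positive limit (Theorem \ref{bounded}). Where $\lambda(S)<M$, it is linear on average over $n$, and in the two examples above it satisfies \eqref{linear} (Theorem \ref{lin}). Both regimes occur, and together they cover almost every distribution (Theorem \ref{diagram}). In particular, for absorbing $S$ and almost every $p$, the variance is not of order $n^\beta$ for any $0<\beta<1$. We do not determine the order on the boundary between the regimes. The classical longest common subsequence is not absorbing, and we make no claim about it.

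The closest earlier work concerns Winkler's compatible sequences, which correspond to the alignments of cost zero in the two-letter absorbing case. G\'acs \cite{Gacs} proved that two infinite random sequences are compatible with positive probability when the mandatory letter is extremely rare. Basu and Sly \cite{BS} gave another multi-scale proof, and Grimmett \cite{Grimmett} surveys such problems. We use G\'acs's theorem only to see that the bounded regime is nonempty. Our main argument is not perturbative and works up to the boundary of that regime.

The result resembles first passage percolation with independent weights and an atom at zero, where the time constant vanishes from the percolation threshold on and supercritical passage times are tight \cite{Kesten,Zhang}. Two difficulties are specific to alignments. Each letter affects an entire row or column of the lattice, and in general the score is not monotone in the letters. We restore monotonicity by using a random change that replaces a letter by a whole word.

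\section{Details of the results}

From now on $S$ is absorbing and, unless stated otherwise, all $p_c$ are positive. Let $\kappa_+$ be the largest value of $\kappa$ and $\kappa_-$ the smallest positive one. Changing, inserting or deleting one letter alters the least cost by at most $\kappa_+$. By subadditivity,
$$\mu(p):=M-\lambda(S)=\lim_{n}\frac{E[D_n]}{n}=\inf_n\frac{E[D_n]}{n}.$$
Coupling the letters shows that $\mu$ is continuous on the closed simplex. Let $\Perf$ be the set of $p$ in the open simplex with $\mu(p)=0$. Our main result is the following.

\begin{theorem}\label{bounded}
Let $S$ be absorbing and let $p$ lie in the interior of $\Perf$. There exist $\alpha>0$ and a nonconstant random variable $F\geq0$ with finite moments of all orders such that, if $F'$ is an independent copy of $F$, the laws of $Mn-L_n(S)$ and $F+F'$ are at total variation distance $O(n^{-\alpha})$. All moments converge as well. In particular,
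$$\lim_{n\to\infty}\Var[L_n(S)]=2\Var[F]\in(0,\infty).$$
\end{theorem}

The variables $F$ and $F'$ are the costs incurred near the two ends of the strings. The proof is given in Section \ref{proof}.

To describe the other regime, let $\varphi:\A\to\A$ be a letter change, and set $\varphi(\gap)=\gap$. Following \cite{AHM}, we associate with it the scoring function
$$T(c,d)=\big(S(\varphi(c),d)-S(c,d)\big)+\big(S(c,\varphi(d))-S(c,d)\big).$$
Always $T\leq2\kappa$. We call $\varphi$ {\em improving} if $T\geq b\kappa$ for some $b>0$. Changing every letter into a wildcard, when there is one, is improving with $b=1$.

\begin{theorem}\label{lin}
Let $S$ be absorbing.
\begin{enumerate}
\item[(i)] If $p\notin\Perf$, then $\displaystyle\liminf_{N\to\infty}\frac1N\sum_{n=1}^N\frac{\Var[L_n(S)]}{n}>0$.
\item[(ii)] Suppose that there is an improving letter change, with scoring function $T$, and let $\epsilon>0$. Then \eqref{criterion} holds if and only if $p\notin\Perf$, and in that case $\Var[L_n(S)]=\Theta(n)$.
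\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $D(m,m')$ be the least cost for $X_1\ldots X_m$ and $Y_1\ldots Y_{m'}$. Denote its mean by $d(m,m')$ and its standard deviation by $\sigma(m,m')$. Fix an optional letter $c$, and let $N_c$ count its occurrences in $X_1\ldots X_m$. Since $c$ can be aligned with a gap at no cost, $E[D(m,m')\mid X_i=c]\leq d(m-1,m')$. Therefore
$$mp_c\big(d(m,m')-d(m-1,m')\big)\leq-\Cov(D(m,m'),N_c)\leq\sigma(m,m')\sqrt{mp_c}.$$
The same holds for the second string, and $\sigma(n-1,n)\leq\sigma(n,n)+\kappa_+$. Summing the increments gives
$$\mu(p)N\leq d(N,N)\leq\sum_{n=1}^N\frac{2\sigma(n,n)+\kappa_+}{\sqrt{np_c}}.$$
By the Cauchy--Schwarz inequality, the lower limit in (i) is at least $p_c\,\mu(p)^2/4$.

(ii) From $b\kappa\leq T\leq2\kappa$ we get $b\epsilon\mu(p)\leq\lambda(S)-\lambda(S-\epsilon T)\leq2\epsilon\mu(p)$, which is the first claim. The second is the mechanism of \cite{AHM}, for which we give a short argument. Let $D_n^e$ be the least cost after $\varphi$ has been applied to the letter in position $e$, one of $2n$ positions. Keeping an optimal alignment fixed shows that $\sum_e(D_n-D_n^e)$ is at least the $T$-score of this alignment, and so at least $bD_n$. Put $r(a)=1-P(\varphi(X_1)=a)/p_a$ and $R=\sum_{i\leq n}(r(X_i)+r(Y_i))$. Then $E[R]=0$, $E[R^2]=O(n)$ and
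$$\Cov(D_n,R)=\sum_eE[D_n-D_n^e]\geq b\mu(p)n.$$
The Cauchy--Schwarz inequality gives the linear lower bound. The upper bound is the Efron--Stein inequality.
\end{proof}

We next introduce the random change on which the remaining proofs rest. Let $\Op$ be the set of optional letters, and let $z$ be a word that lists each of them once. An alignment can be adapted to each of the following changes without increasing its cost:
\begin{equation}\label{changes}
\text{inserting an optional letter;}\qquad\text{replacing any letter by }z.
\end{equation}
For the second change, consider the former partner of the replaced letter. If it is mandatory, align it with a letter of $z$ provided by (A1). Align all other letters involved with gaps.

These changes alter the length, so we cut the strings into words of random length. For $u\in(0,\infty)^\A$ put $|u|=\sum_cu_c$ and $\bar u_c=u_c/(1+|u|)$. A {\em random word with parameter $u$} has the law
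$$P(W=x_1\ldots x_l)=\frac{1}{1+|u|}\prod_{i=1}^l\bar u_{x_i},\qquad l\geq0.$$
Its length is geometric with mean $|u|$. Under $P_{u,v}$, let $\omega=(W_k,W'_k)_{k\in\Z}$ consist of independent random words, the $W_k$ with parameter $u$ and the $W'_k$ with parameter $v$. Concatenation gives two doubly infinite strings $X$ and $Y$, with
$$W_k=X_{n_k+1}\ldots X_{n_{k+1}},\qquad W'_k=Y_{n'_k+1}\ldots Y_{n'_{k+1}},\qquad n_0=n'_0=0.$$
Their letters are independent, with laws $u/|u|$ and $v/|v|$. They are also independent of the {\em cuts} $(n_k,n'_k)$.

Below, $f$ denotes a function of a fixed finite set of words, bounded by a polynomial in their lengths. A word of length $l$ has $l+1$ {\em slots} where a letter can be inserted, and $\sum_i$ runs over all slots of the words in the set. Write $\omega^{i,y}$ for the result of inserting the word $y$ at slot $i$, and define
$$\En(f)=E_{u,v}\sum_i\sum_{c\in\A}\big|f(\omega^{i,c})-f(\omega)\big|.$$
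We call $f$ {\em increasing} if neither change in \eqref{changes}, made inside a word, ever decreases it. The next lemma compares the effects of different local changes, in the spirit of Aizenman and Grimmett \cite{AG}.

\begin{lemma}\label{compare}
For every compact $U\subset(0,\infty)^\A$ there are constants $K$ and $C$ with the following property. Let
$$\Xi=\{K\mathbf 1_\Op-\zeta:\ \zeta\in[1,2]^\A\}.$$
For all $u,v\in U$, all $\xi,\xi'\in\Xi$ and all increasing $f$,
$$\En(f)\leq C\,\frac{d}{dt}\Big|_{t=0}E_{u+t\xi,\,v+t\xi'}[f].$$
In particular, the derivative is nonnegative.
\end{lemma}

\begin{proof}
Both sides are sums of one term for each string, so we consider only $u$ and the slots of the first string. For a word $y$ put $J_y=E\sum_i\big(f(\omega^{i,y})-f(\omega)\big)$. Inserting $c$ multiplies the probability of a word by $\bar u_c$. Hence, if $N_c$ counts the letters $c$ in the words under consideration, $E[fN_c]=\bar u_cE\sum_if(\omega^{i,c})$. The logarithmic derivative in $u_c$ of the joint probability of these words is $N_c/u_c$ minus $(1+|u|)^{-1}$ times the number of slots. It follows that
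\begin{equation}\label{russo}
(1+|u|)\,\frac{\partial}{\partial u_c}E[f]=J_c.
\end{equation}

Now insert $z$ one letter at a time. Let $yc$ be a prefix of $z$. The map that sends $(\omega,i)$ to $\omega^{i,y}$ together with the slot just after the inserted $y$ is injective. It multiplies probabilities by at least $1/C_0$, where $C_0=\max_{u\in U}\max_c\bar u_c^{\,-|\Op|}$. All terms of $J_c$ are nonnegative, because $c$ is optional. Thus $J_{yc}-J_y\leq C_0J_c$, and
$$0\leq J_z\leq C_0\sum_{c\in\Op}J_c.$$
Take $K=3|\A|C_0$. Since $J_z\geq J_c$ for every letter $c$, we obtain for $\xi=K\mathbf 1_\Op-\zeta$ that
$$\sum_c\xi_cJ_c=\sum_c\zeta_c(J_z-J_c)-J_z\sum_c\zeta_c+K\sum_{c\in\Op}J_c\geq\sum_c(2J_z-J_c).$$
Finally, $f(\omega^{i,z})$ is at least as large as both $f(\omega)$ and $f(\omega^{i,c})$, so
$$|f(\omega^{i,c})-f(\omega)|\leq2f(\omega^{i,z})-f(\omega)-f(\omega^{i,c}).$$
Summed over $i$, the right side has mean $2J_z-J_c$. Together with \eqref{russo} this proves the lemma.
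\end{proof}

Let $G_n$ be the least cost of aligning $W_0\ldots W_{n-1}$ with $W'_0\ldots W'_{n-1}$. By \eqref{changes}, $-G_n$ is increasing. This yields the shape of the phase diagram.

\begin{theorem}\label{diagram}
Let $S$ be absorbing. The set $\Perf$ is closed in the open simplex, and its boundary has Lebesgue measure zero. Both its interior and its complement are nonempty.
\end{theorem}

\begin{proof}
Closedness follows from the continuity of $\mu$. Let $\tilde\Perf=\{u:u/|u|\in\Perf\}$. The two strings defining $G_n$ have lengths $|u|n+O(\sqrt n)$ in $L^1(P_{u,u})$, so
$$E_{u,u}[G_n]/n\to|u|\,\mu(u/|u|).$$
Let $u\in\tilde\Perf$, and apply Lemma \ref{compare} on a closed box around $u$. It shows that $u+t\xi\in\tilde\Perf$ for all $\xi\in\Xi$ and all small $t>0$. Hence the interior of $\tilde\Perf$ contains a ball of radius comparable to $t$ within distance $O(t)$ of $u$. The boundary of $\tilde\Perf$ therefore has no density point, and so has measure zero. It is a union of rays, so the same holds for the boundary of $\Perf$ in the simplex.

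For the last claim we use Lemma \ref{finite} below, whose proof is independent of this section. Let $c,d$ be as in (A2), and let $q$ be a distribution on the mandatory letters with $q_cq_d>0$. Under $q$ an alignment of cost zero has no gaps, so $\eta_\ell\leq\ell^2(1-q_cq_d)^{\ell/2}$ in the notation of that lemma. Thus $\mu(q)>0$, and $\mu>0$ near $q$.

G\'acs's theorem \cite[Theorem 1.2]{Gacs} concerns two independent infinite i.i.d.\ binary sequences in which $1$ has a sufficiently small probability. It states that with positive probability they are {\em compatible}: one can delete zeros from them so that they never have a $1$ in the same position. Read $X_1X_2\ldots$ in blocks. End a block as soon as it contains a mandatory letter (type 1) or all optional letters (type 0). Do the same for $Y$. The types are i.i.d., and type 1 has probability at most
\begin{equation}\label{small}
|\Op|\sum_{c\notin\Op}p_c\Big/\min_{c\in\Op}p_c.
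\end{equation}
By (A1), a block of type 0 can be aligned at no cost with gaps or with any block. If \eqref{small} is small enough, an infinite alignment of cost zero therefore exists with positive probability. Then $\eta_\ell$ does not tend to zero, and $\mu(p)=0$ by Lemma \ref{finite}. This covers a nonempty open set of $p$.
\end{proof}

\section{Proof of Theorem \ref{bounded}}\label{proof}

We represent alignments by directed paths in $\Z^2$. The edges into $(i,j)$ from $(i-1,j-1)$, $(i-1,j)$ and $(i,j-1)$ have costs $\kappa(X_i,Y_j)$, $\kappa(X_i,\gap)$ and $\kappa(\gap,Y_j)$. Then $D(m,m')$ is the least cost of a path from $(0,0)$ to $(m,m')$. A path of cost zero is called {\em free}. We draw paths as polygonal lines, and Hausdorff distances refer to the maximum norm.

The proof has four steps. We show that a free path of a given shape becomes very likely when the parameters move in a direction from $\Xi$. We deduce that there are free paths slanting to either side of the diagonal. We join these into a free bridge between the two ends of the strings. Finally we bound the cost when the bridge is missing. Combining a sharp threshold inequality with planar gluing is a known strategy in percolation \cite{BR}, and the gluing of slanted crossings goes back to oriented percolation \cite{Durrett}.

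Fix $p$ in the interior of $\Perf$. Apply Lemma \ref{compare} to $U=\{u:p_c/2\leq u_c\leq2\text{ for all }c\}$, and let $\xi=K\mathbf 1_\Op-\frac32\mathbf 1_\A$. Choose $\epsilon\in(0,1)$ so small that $u_0=p-\epsilon\xi$ lies in $U$ and $u_0/|u_0|$ lies in the interior of $\Perf$. For $0\leq t\leq1$ put
$$u_t=u_0+t\epsilon(\xi+p/2),\qquad v_t=u_0+t\epsilon\xi,\qquad P_t=P_{u_t,v_t}.$$
Both $\xi$ and $\xi+p/2$ belong to $\Xi$. We have $v_0=u_0$, $v_1=p$ and $u_1=\theta p$, where $\theta=1+\epsilon/2$. Under $P_1$ both strings thus have letter distribution $p$, but the words of the first are longer on average. This is what will slant the paths. Constants $c,C>0$ may depend on $S$ and $p$, and may change from line to line.

For $\Gamma\subset\R^2$, let $H_t(\Gamma,r)$ be the event that some free path has an image under
\begin{equation}\label{scale}
(i,j)\mapsto(i/|u_t|,\;j/|v_t|)
\end{equation}
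within Hausdorff distance $r$ of $\Gamma$. This event depends on the letters and not on the cuts.

\begin{lemma}\label{boost}
For all $\rho,\eta\in(0,1)$ there is $\alpha>0$ such that, for all large $\ell$ and every nonempty $\Gamma\subset[0,4\ell]^2$,
$$P_0(H_0(\Gamma,\rho\ell))\geq\eta\quad\Longrightarrow\quad P_1(H_1(\Gamma,2\rho\ell))\geq1-\ell^{-\alpha}.$$
\end{lemma}

\begin{proof}
We first approximate $H_t$ by an increasing event that does not depend on $t$. Write a separator between consecutive words. A separator may be aligned only with a gap, at no cost. The vertices of the resulting lattice are the pairs of slots. The {\em trace} of a path in this lattice is the set of $(k,l)$ such that the path visits a pair of slots of $W_k$ and $W'_l$. Let $A(r)$ be the event that some free path has its trace within Hausdorff distance $r$ of $\Gamma$. It depends on finitely many words. Its indicator is increasing, because adapting a path to the changes \eqref{changes} does not alter its trace.

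For fixed cuts $\nu=(n_k,n'_k)$, not necessarily with $n_0=n'_0=0$, the event $A(r)$ becomes an event $A^\nu(r)$ on the letters. Call $\nu$ {\em $s$-regular} if
$$\big|n_k-k|u_t|\big|\leq s\ell^{2/3}\quad\text{and}\quad\big|n'_k-k|v_t|\big|\leq s\ell^{2/3}\qquad\text{for all }|k|\leq7\ell.$$
By Chernoff's bound, for large $\ell$ and all $t$ the cuts are $1$-regular with $P_t$-probability at least $1-1/\ell$. Free paths with and without separators correspond to each other by adding or omitting the separator steps. A slot of $W_k$ has a position in $[n_k,n_{k+1}]$. Hence there is a constant $C_1$ such that, with $e=C_1\ell^{2/3}$,
\begin{equation}\label{sandwich}
H_t(\Gamma,r-e)\subset A^\nu(r)\subset H_t(\Gamma,r+e)
\end{equation}
for all $2$-regular $\nu$ and all $r\leq2\ell$.

Let $\delta_t(r)$ be the $P_t$-probability of $H_t(\Gamma,r+e)\setminus H_t(\Gamma,r-e)$. These differences are disjoint for values of $r$ spaced $2e$ apart. We can therefore fix $r\in[\rho\ell+e,2\rho\ell-e]$ with $\int_0^1\delta_t(r)\,dt=O(\ell^{-1/3})$. Call $t$ {\em good} if $\delta_t(r)\leq\ell^{-1/4}$. For large $\ell$ the good $t$ have measure at least $1/2$. Put $\pi(t)=P_t(A(r))$. By Lemma \ref{compare} this function is nondecreasing, and $\pi(0)\geq\eta/2$ by \eqref{sandwich}.

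Let $t$ be good, let $\nu$ be $1$-regular, and put $B=A^\nu(r)$. Let $\Inf_{X_i}(B)$ be the probability that resampling $X_i$ changes the indicator of $B$. Let $I(B)$ be the sum of these influences over the letters of both strings. For $1\leq j\leq\ell^{2/3}$, adding $j$ to all $n_k$ gives $2$-regular cuts and an event $B^j$. By \eqref{sandwich}, $P_t(B\triangle B^j)\leq\ell^{-1/4}$. Thus
$$\Inf_{X_i}(B)=\Inf_{X_{i+j}}(B^j)\leq\Inf_{X_{i+j}}(B)+2\ell^{-1/4}.$$
Average over $j$ and argue in the same way for $Y$. Every influence is then at most $I(B)/\lfloor\ell^{2/3}\rfloor+2\ell^{-1/4}$. So either $I(B)\geq\ell^{1/3}$, or all influences are at most $4\ell^{-1/4}$ and we can use Lemma \ref{kkl}. In both cases
$$I(B)\geq c\,P_t(B)(1-P_t(B))\log\ell.$$
Also $|P_t(B)-\pi(t)|\leq2\ell^{-1/4}$, again by \eqref{sandwich}.

We now average over the cuts. Let $f$ be the indicator of $A(r)$. A configuration with a distinguished letter $a$ is the same as a configuration with a distinguished slot into which $a$ is inserted. With $u=u_t$, the mean total influence of the letters of $X$ therefore equals
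$$\sum_{a,b\in\A}\bar u_a\frac{u_b}{|u|}\,E\sum_i\big|f(\omega^{i,a})-f(\omega^{i,b})\big|,$$
where $i$ runs over the slots of the first string. The same holds for $Y$. By the triangle inequality, the mean of $I(A^\nu(r))$ is at most $2\En(f)$. Lemma \ref{compare} now gives, for good $t$,
$$\pi'(t)\geq c\,\big(\pi(t)(1-\pi(t))-2\ell^{-1/4}\big)\log\ell.$$

If $\pi(1)\leq1-\ell^{-1/8}$, then $\pi(1-\pi)\geq4\ell^{-1/4}$ on all of $[0,1]$ for large $\ell$. The derivative of $\log(\pi/(1-\pi))$ is then at least $(c/2)\log\ell$ at every good $t$, whence $1-\pi(1)\leq(2/\eta)\ell^{-c/4}$. So in all cases $1-\pi(1)$ is at most a negative power of $\ell$. Finally, \eqref{sandwich} gives $P_1(H_1(\Gamma,2\rho\ell))\geq\pi(1)-1/\ell$.
\end{proof}

In the next two lemmas both strings have letter distribution $p$. Call $i+j$ the {\em height} and $i-j$ the {\em offset} of $(i,j)$. Along a path, the offset is a $1$-Lipschitz function of the height. A {\em free curve} is a subarc of a free path. Edges of the lattice do not cross. So if two curves meet, we can follow the first up to the meeting point and the second afterwards, and we again obtain a subarc of a path.

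A {\em right crossing} of the strip $[x,x+w]$ is a free curve with offsets in this interval that starts at offset $x$ and ends at offset $x+w$. A {\em left crossing} goes from $x+w$ to $x$.

\begin{lemma}\label{cross}
There are $c_1,\alpha>0$ such that for every large $\ell$ there are $w$ and $\tau$ with $c_1\ell\leq w\leq\tau\leq4\ell$ and the following property. For all $x,a\in\R$, with probability at least $1-\ell^{-\alpha}$, the strip $[x,x+w]$ has a right crossing whose initial and final heights are within $w/20$ of $a$ and $a+\tau$. The same holds for left crossings.
\end{lemma}

\begin{proof}
Put $c_1=(\theta-1)/(8|u_0|)<1$ and $\rho=c_1^2/2560$. Apply Lemma \ref{finite} to $u_0/|u_0|\in\Perf$, and use the symmetry between the strings. With $P_0$-probability at least $1/648$ there is a free path in $[0,2\ell]^2$ whose displacement $(i,j)$ satisfies $i\geq j$ and $i+j\in\{\ell,\ell+1\}$. The images of such paths under \eqref{scale} with $t=0$ lie in $[0,4\ell]^2$. Classify them by the squares of a grid of mesh $\rho\ell$ that they meet. The number of classes is bounded. So one such image $\Gamma$ satisfies $P_0(H_0(\Gamma,\rho\ell))\geq\eta$, with $\eta>0$ independent of $\ell$.

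Let $\Gamma'$ be $\Gamma$ with its first coordinate multiplied by $\theta$. By Lemma \ref{boost}, with probability at least $1-\ell^{-\alpha}$ some free path lies within Hausdorff distance $3\rho\ell$ of $\Gamma'$. By stationarity the same holds for every real translate of $\Gamma'$, with $4\rho\ell$ in place of $3\rho\ell$. It therefore suffices to extract from such a path a crossing with some fixed $x$ and $a$.

The offset along $\Gamma'$ is a $1$-Lipschitz function $g$ of the height, on an interval of length at most $4\ell$. Over this interval it increases by $(\theta i-j)/|u_0|\geq4c_1\ell$. Shorten the interval by $8\rho\ell$ at each end. On the shorter interval $g$ still increases by at least $3c_1\ell$. There the offset $\gamma$ of the free path is defined, and $|\gamma-g|\leq d:=16\rho\ell$.

Choose $a<b$ in the shorter interval to maximize the increment of $g(h)-c_1h/4$. This increment is at least $2c_1\ell$, and maximality gives
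\begin{equation}\label{sun}
g(a)+\tfrac{c_1}{4}(h-a)\leq g(h)\leq g(b)-\tfrac{c_1}{4}(b-h)\qquad(a\leq h\leq b).
\end{equation}
Put $x=g(a)+d$, $w=g(b)-g(a)-2d$ and $\tau=b-a$. Then $c_1\ell\leq w\leq\tau\leq4\ell$, $\gamma(a)\leq x$ and $\gamma(b)\geq x+w$. Let $b'$ be the first height in $[a,b]$ at which $\gamma=x+w$, and let $a'$ be the last height before $b'$ at which $\gamma=x$. Between them $\gamma$ is a right crossing. By \eqref{sun}, both $a'-a$ and $b-b'$ are at most $8d/c_1\leq w/20$. Exchanging the strings gives the left crossings.
\end{proof}

For an integer $h\geq1$, let $F_h$ be the least cost of a path from $(0,0)$ that reaches height at least $h$. It is nondecreasing in $h$ and depends only on $X_1,\ldots,X_h$ and $Y_1,\ldots,Y_h$. Define
$$F=\lim_{h\to\infty}F_h.$$
Given an endpoint $(m,m')$, let $F'_h$ be the least cost of a path to $(m,m')$ that starts at height at most $m+m'-h$. By reversal, $F'_h$ has the law of $F_h$. The two are independent when $2h\leq\min(m,m')$.

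\begin{lemma}\label{bridge}
Let $N=m+m'$ and $h=\lfloor N/8\rfloor$. Suppose that $N$ is large and $|m-m'|\leq N^{2/3}$. Then $D(m,m')\geq F_h+F'_h$, and with probability at least $1-CN^{-\alpha}$,
$$D(m,m')=F_h+F'_h\qquad\text{and}\qquad F_{2h}=F_h.$$
\end{lemma}

\begin{proof}
A path from $(0,0)$ to $(m,m')$ contains an initial part admissible for $F_h$ and a disjoint final part admissible for $F'_h$. This gives the inequality.

Let $\ell$ be the largest integer for which $\ell'=\lceil16\ell/c_1\rceil$ satisfies $5\ell'\leq h/2$. Then $\ell$ and $\ell'$ are of order $N$. Let $(w,\tau)$ and $(w',\tau')$ be given by Lemma \ref{cross} at these two scales. Note that $w'\geq4w$ and $w>N^{2/3}$.

We first build a long free curve in a strip $[x,x+w]$. Put $a_k=-w+k(\tau-w/4)$ for $k=0,1,\ldots$, until $a_k>N$. Require a crossing $\gamma_k$ as in Lemma \ref{cross} with $a=a_k$, to the right for even $k$ and to the left for odd $k$. In terms of height, $\gamma_{k+1}$ starts while $\gamma_k$ is under way and ends after it, whereas $\gamma_{k+2}$ starts after $\gamma_k$ has ended. Both $\gamma_k$ and $\gamma_{k+1}$ stay in the strip, and the second starts on the side where the first ends. By the intermediate value theorem they meet. The meeting heights increase with $k$, so splicing gives a free curve in the strip that covers all heights in $[0,N]$.

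Let $V_-$ and $V_+$ be such curves in $[-2w,-w]$ and $[w,2w]$. Require also four crossings of $[-w'/2,w'/2]$: right crossings $R_1,R_2$ at heights within $[0,h/2]$ and $[h/2,h]$, and left crossings $R_3,R_4$ at heights within $[N-h,N-h/2]$ and $[N-h/2,N]$. We have asked for a bounded number of crossings, so all exist with probability at least $1-CN^{-\alpha}$.

Let $\beta$ be a path that attains $F_h$. It starts between $V_-$ and $V_+$. We claim that we can leave $\beta$ and reach $V_+$ along free curves by height $h$. This is clear if $\beta$ meets $V_+$ by height $h/2$. If it meets $V_-$ by that height, follow $V_-$ until it meets $R_2$, and then $R_2$ until it meets $V_+$. Otherwise $\beta$ stays strictly between $V_-$ and $V_+$ up to height $h/2$. Then $R_1$ meets $\beta$, and afterwards meets $V_+$.

Let $\beta'$ attain $F'_h$. It ends between $V_-$ and $V_+$. The reversed argument, with $R_3$ and $R_4$, shows that we can leave $V_+$ at a height of at least $N-h$ and reach $\beta'$ along free curves. We obtain a path from $(0,0)$ to $(m,m')$ each of whose edges is free or belongs to $\beta$ or $\beta'$. It costs at most $F_h+F'_h$, and it reaches height $2h$ at a cost of at most $F_h$.
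\end{proof}

Taking $m=m'=4h$ and summing over the scales $h,2h,4h,\ldots$ gives
\begin{equation}\label{stable}
P(F\neq F_h)\leq Ch^{-\alpha}.
\end{equation}
So $F$ is finite almost surely. Under the hypothesis of Lemma \ref{bridge}, the law of $D(m,m')$ is thus within total variation distance $CN^{-\alpha}$ of that of $F+F'$. As $\alpha$ may be small, this does not yet bound the variance. For that we use Lemma \ref{compare} once more.

\begin{lemma}\label{moments}
For every $j\geq1$ and $\delta>0$ we have $E[D_n^j]=O(n^\delta)$.
\end{lemma}

\begin{proof}
We consider $G_n$ under $P_{v_t,v_t}$. The distribution $v_0/|v_0|$ lies in the interior of $\Perf$, so what we have just proved applies to it too. Conditioning on the two total lengths shows that the sequence $(G_n)$ is tight at $t=0$. Choose $k_0$ such that $Z=\max(G_n-k_0,0)$ vanishes with probability at least $1/2$ at $t=0$, for every $n$. By Lemma \ref{compare} this remains true for all $t\in[0,1]$. The Cauchy--Schwarz inequality then gives $E[Z^{2r}]\leq2\Var[Z^r]$ for each integer $r\geq1$.

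Put $k=2r-1$. For $x,y\geq0$ with $|x-y|\leq\kappa_+$ one has
$$(x^r-y^r)^2\leq r\kappa_+|x^k-y^k|.$$
Apply Lemma \ref{poincare} to $Z^r$, and Lemma \ref{compare} to the increasing function $-Z^k$. For $\psi(t)=E_{v_t,v_t}[Z^k]$ we get
$$\psi(t)^{1+1/k}\leq E[Z^{2r}]\leq2\Var[Z^r]\leq Cr\,\En(Z^k)\leq-C_k\,\psi'(t),$$
where $C_k$ does not depend on $n$. If $\psi(1)>0$, the derivative of $\psi^{-1/k}$ is therefore at least $1/(kC_k)$ on $[0,1]$. Hence $\psi(1)\leq(kC_k)^k$.

At $t=1$ the letter distribution is $p$. Each of the two total lengths equals $n$ with probability $\binom{2n-1}{n}4^{-n}\geq c/\sqrt n$. Conditionally on both being $n$, the variable $G_n$ has the law of $D_n$. So $E[D_n^k]=O(n)$ for every odd $k$. For $k\geq j$ this gives $E[D_n^j]=O(n^{j/k})$, and $k$ is arbitrary.
\end{proof}

We can now finish the proof of Theorem \ref{bounded}. Fix $j\geq1$. Since $F_{2h}\leq D_h$, Lemma \ref{moments} and \eqref{stable} give
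$$E[(F_{2h}-F_h)^j]\leq E[D_h^{2j}]^{1/2}\,P(F_{2h}\neq F_h)^{1/2}=O(h^{-\alpha/4}).$$
Summing the $L^j$ norms over dyadic $h$ shows that $F\in L^j$, and so $F_h\to F$ in $L^j$. In the same way, Lemmas \ref{bridge} and \ref{moments} show that $D_n-F_h-F'_h\to0$ in $L^j$ for $h=\lfloor n/4\rfloor$. As $F_h$ and $F'_h$ are independent, all moments of $D_n$ converge to those of $F+F'$.

It remains to see that $F$ is not constant. If $(X_1,Y_1)$ is a pair as in (A2), every edge out of the origin has positive cost. So $P(F>0)>0$. On the other hand, since $F<\infty$, K\H{o}nig's lemma provides an infinite path of finite cost, and this path is free from some vertex on. There are countably many vertices, so by stationarity an infinite free path starts at the origin with positive probability. Hence $P(F=0)>0$. \qed

\section{The cases of masked DNA and of two letters}

We return to the first example of the introduction. The alphabet consists of the four bases in upper and lower case. A capital aligned with a gap costs $1$, and a lower case letter aligned with a gap costs $0$. A pair of letters costs $0$ if the bases agree, and the sum of the two gap costs otherwise. Take $S=-\kappa$, so that $M=0$. The letter change that turns a capital into lower case has $T=\kappa$, and so it is improving.

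\begin{corollary}
For this scoring function and almost every distribution on the eight letters, either \eqref{criterion} holds and $\Var[L_n(S)]=\Theta(n)$, or \eqref{criterion} fails and $\Var[L_n(S)]$ has a finite positive limit. Suppose that the bases have fixed positive frequencies and that each letter is masked independently with probability $s\in(0,1)$. Then the first case occurs for all $s$ near $0$, and the second for all $s$ near $1$.
\end{corollary}

\begin{proof}
Combine Theorems \ref{bounded}, \ref{lin} and \ref{diagram}. The two ranges of $s$ lie in the two open sets found in the proof of Theorem \ref{diagram}.
\end{proof}

Absorbing scoring functions have letter-dependent gap scores. However, adding $\phi(c)+\phi(d)$ to $S(c,d)$, with $\phi(\gap)=0$, changes $L_n$ only by a linear function of the letter counts. Our results therefore also say something about a constant gap penalty. On two letters they apply to an open set of such scoring functions.

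\begin{corollary}
Let $\A=\{0,1\}$, let $S(0,\gap)=S(1,\gap)=-\delta$, and put $s_{cd}=S(c,d)+2\delta$. Suppose that $s_{00}<0<s_{01}$ and $s_{11}<2s_{01}$. Let $N_1$ be the number of ones in the two strings. Let $p^*\in(0,1)$ be the supremum of the $p_1$ for which two infinite random sequences are compatible with positive probability. If $p_1<p^*$, then
$$s_{01}N_1-2\delta n-L_n(S)$$
converges in law and in all moments. In particular, $\lambda(S)=2s_{01}p_1-2\delta$, and $E\big[\Var[L_n(S)\mid N_1]\big]$ stays bounded. If $p_1>p^*$, then $\lambda(S)<2s_{01}p_1-2\delta$.
\end{corollary}

\begin{proof}
The displayed quantity is $D_n$ for the costs
$$\kappa(0,\gap)=\kappa(0,1)=0,\quad\kappa(1,\gap)=s_{01},\quad\kappa(0,0)=-s_{00},\quad\kappa(1,1)=2s_{01}-s_{11}.$$
The function $-\kappa$ is absorbing, and $z$ is the single letter $0$. By \eqref{changes}, $\mu$ is nondecreasing in $p_1$. So by Theorem \ref{diagram}, $\Perf$ is an interval $\{p_1\leq p'\}$ with $0<p'<1$. Almost surely, the sequences are compatible exactly when an infinite free path starts at the origin. This has positive probability for $p_1<p'$, by the end of Section \ref{proof}. It has probability zero for $p_1>p'$, by Lemma \ref{finite}. Thus $p'=p^*$, and Theorem \ref{bounded} gives the result.
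\end{proof}

\section{Determining when $\lambda(S)<M$ by simulation}

Let $\eta_\ell$ be the probability that some free path starts in $\{0,\ldots,\ell-1\}^2$ and uses $\ell$ or $\ell+1$ letters in total. The following criterion was used in the previous sections. It allows some $p_c$ to vanish.

\begin{lemma}\label{finite}
If $\mu(p)=0$, then $\eta_\ell\geq1/324$ for all $\ell\geq1$. If $\mu(p)>0$, then $\eta_\ell$ tends to zero exponentially fast.
\end{lemma}

\begin{proof}
Suppose that $\eta_\ell<1/324$. From a path between $(0,0)$ and $(n,n)$, cut off $k=\lfloor2n/(\ell+1)\rfloor$ consecutive pieces, each using $\ell$ or $\ell+1$ letters. Tile the lattice with $\ell\times\ell$ squares, and record the squares in which the pieces start. From one piece to the next, each coordinate of the square increases by $0$, $1$ or $2$. So there are at most $9^k$ records.

If $D_n<\kappa_-k/2$, then at least half of the pieces of an optimal path are free. Different pieces use disjoint sets of letters. By Lemma \ref{reimer},
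$$P(D_n<\kappa_-k/2)\leq9^k\,2^k\,\eta_\ell^{k/2}.$$
This tends to zero, and so $\mu(p)>0$.

Conversely, suppose that $\mu(p)>0$. Let $q_{ij}$ be the probability of a free path from $(0,0)$ to $(i,j)$. By symmetry $q_{ij}=q_{ji}$. Concatenation, independence and McDiarmid's inequality give
$$q_{ij}^2\leq P(D_{i+j}=0)\leq\exp\big(-\mu(p)^2(i+j)/\kappa_+^2\big).$$
Hence $\eta_\ell\leq\ell^2(2\ell+3)\exp(-\mu(p)^2\ell/(2\kappa_+^2))$.
\end{proof}

The lemma yields a Monte Carlo test in the manner of \cite{AHM}, which needs no estimate of the rate of convergence to $\lambda(S)$. Fix $\ell$ and simulate $R$ independent pairs of strings of length $2\ell$. For each pair, dynamic programming decides in time $O(\ell^2)$ whether the event defining $\eta_\ell$ occurs. If it never does, reject the hypothesis $\lambda(S)=M$. The level of this test is at most $(323/324)^R$, which is below $0.01$ for $R=1500$. For fixed $R$ and every $p\notin\Perf$, its power tends to one as $\ell\to\infty$.

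\section{Appendix: Inequalities on product spaces}

The Efron--Stein and McDiarmid inequalities can be found in \cite{BLM}. The next result is due to Kahn, Kalai and Linial \cite{KKL} and Talagrand \cite{Talagrand} for two letters. For finite alphabets it follows by applying the $L^1$--$L^2$ inequality of \cite{CEL} to an indicator function.

\begin{lemma}\label{kkl}
Let $B$ be an event determined by finitely many independent variables with values in $\A$, each taking every value with probability at least $q>0$. Let $\Inf_e(B)$ be the probability that resampling variable $e$ changes the indicator of $B$. If all $\Inf_e(B)\leq\delta$, then
$$\sum_e\Inf_e(B)\geq c\,P(B)(1-P(B))\log(1/\delta),$$
where $c>0$ depends only on $q$.
\end{lemma}

\begin{lemma}[Reimer's inequality \cite{Reimer}]\label{reimer}
Let $B_1,\ldots,B_k$ be events on a finite product probability space. Consider the event that there are pairwise disjoint sets of coordinates $I_1,\ldots,I_k$ such that, for each $j$, the values on $I_j$ force $B_j$. Its probability is at most $\prod_jP(B_j)$.
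\end{lemma}

Reimer proves the case $k=2$, and the general case follows by induction. Our last lemma is a Poincar\'e inequality for random words.

\begin{lemma}\label{poincare}
For every compact $U\subset(0,\infty)^\A$ there is $C$ such that, for $u,v\in U$ and every polynomially bounded function $f$ of finitely many words,
$$\Var_{u,v}[f]\leq C\,E_{u,v}\sum_i\sum_{c\in\A}\big(f(\omega^{i,c})-f(\omega)\big)^2.$$
\end{lemma}

\begin{proof}
By the Efron--Stein inequality it suffices to treat a single word $W$ with parameter $u$. Let $l$ be its length, and let $a_k$ be the increment of $f$ between its prefixes of lengths $k-1$ and $k$. Since $\sum_jj^{-2}<2$,
$$\Var[f]\leq E\Big(\sum_{k=1}^la_k\Big)^2\leq2E\sum_{k=1}^l(l-k+1)^2a_k^2.$$
Given that $l\geq k$ and given the first $k$ letters, $l-k$ has the law of $l$. Also, a word $xc$ is a prefix of $W$ with probability $u_cP(W=x)$. The right side therefore equals
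$$2E[(l+1)^2]\sum_cu_c\,E\big[(f(Wc)-f(W))^2\big].$$
This proves the lemma, using only the last slot of each word.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AG} M.~Aizenman and G.~Grimmett, Strict monotonicity for critical points in percolation and ferromagnetic models, {\em J. Statist. Phys.} 63 (1991).

\bibitem{AHM} S.~Amsalu, R.~Hauser and H.~Matzinger, A Monte Carlo approach to the fluctuation problem in optimal alignments of random strings, arXiv:1211.5489.

\bibitem{BS} R.~Basu and A.~Sly, Lipschitz embeddings of random sequences, {\em Probab. Theory Related Fields} 159 (2014).

\bibitem{BR} B.~Bollob\'as and O.~Riordan, The critical probability for random Voronoi percolation in the plane is $1/2$, {\em Probab. Theory Related Fields} 136 (2006).

\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart, {\em Concentration Inequalities}, Oxford University Press, 2013.

\bibitem{CS} V.~Chv\'atal and D.~Sankoff, Longest common subsequences of two random sequences, {\em J. Appl. Probab.} 12 (1975).

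\bibitem{CEL} D.~Cordero-Erausquin and M.~Ledoux, Hypercontractive measures, Talagrand's inequality, and influences, in {\em Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2050, Springer, 2012.

\bibitem{Durrett} R.~Durrett, Oriented percolation in two dimensions, {\em Ann. Probab.} 12 (1984).

\bibitem{Gacs} P.~G\'acs, Compatible sequences and a slow Winkler percolation, {\em Combin. Probab. Comput.} 13 (2004); arXiv:math/0011008.

\bibitem{GHL} R.~Gong, C.~Houdr\'e and J.~Lember, Lower bounds on the generalized central moments of the optimal alignments score of random sequences, arXiv:1506.06067.

\bibitem{Grimmett} G.~Grimmett, Three problems for the clairvoyant demon, arXiv:0903.4749.

\bibitem{HM} C.~Houdr\'e and H.~Matzinger, On the variance of the optimal alignments score for binary random words and an asymmetric scoring function, arXiv:math/0702036.

\bibitem{KKL} J.~Kahn, G.~Kalai and N.~Linial, The influence of variables on Boolean functions, {\em Proc. 29th IEEE Symposium on Foundations of Computer Science}, 1988.

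\bibitem{Kesten} H.~Kesten, Aspects of first passage percolation, Lecture Notes in Math. 1180, Springer, 1986.

\bibitem{LM} J.~Lember and H.~Matzinger, Standard deviation of the longest common subsequence, {\em Ann. Probab.} 37 (2009).

\bibitem{LMT} J.~Lember, H.~Matzinger and F.~Torres, General approach to the fluctuations problem in random sequence comparison, arXiv:1211.5072.

\bibitem{Reimer} D.~Reimer, Proof of the van den Berg--Kesten conjecture, {\em Combin. Probab. Comput.} 9 (2000).

\bibitem{Steele} J.~M.~Steele, An Efron--Stein inequality for nonsymmetric statistics, {\em Ann. Statist.} 14 (1986).

\bibitem{Talagrand} M.~Talagrand, On Russo's approximate zero-one law, {\em Ann. Probab.} 22 (1994).

\bibitem{Waterman} M.~S.~Waterman, Estimating statistical significance of sequence alignments, {\em Phil. Trans. R. Soc. Lond. B} 344 (1994).

\bibitem{Zhang} Y.~Zhang, Supercritical behaviors in first-passage percolation, {\em Stochastic Process. Appl.} 59 (1995).

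\end{thebibliography}
\end{document}
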